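\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\avg}{avg}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{bem}[thm]{Remark}
\newtheorem{bsp}[thm]{Example}

\title{\textbf{When Are Pointwise Localized Support Vector Machines Universally Consistent?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The local learning principle of Bottou and Vapnik classifies each test point by a machine trained only on the data near that point. Its best known instance, SVM-KNN, combines two universally consistent methods: support vector machines (SVMs) and nearest neighbours. This paper determines exactly when the combination is universally consistent. The result covers the hinge loss, nearest neighbour and ball windows, and the Gaussian, Laplace, Mat\'ern and other radial kernels, in dimension at least ten (at least three for smooth kernels). Universal consistency holds if and only if the regularization parameter is at least of the order of the squared kernel radius of a window. In this case the method is also robust, but each local SVM degenerates to a constant. Otherwise there are noise-free distributions on which the error probability tends to one along a subsequence. With a bandwidth proportional to the radius of the neighbourhood, the second alternative always occurs.
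\end{abstract}

\section{Introduction}

The subject of this paper is the consistency of support vector machines (SVMs) which are trained separately for every test point. General accounts of SVMs and of universal consistency are given by Steinwart and Christmann (2008) and by Devroye, Gy\"orfi, and Lugosi (1996).

Dumpert (2017) distinguishes two ways to localize an SVM. The \emph{regional} approach covers the input space by possibly overlapping regions, trains one SVM per region and combines these by weight functions. For a fixed finite cover he obtains universal consistency, whatever the weights are, under the conditions $\lambda\to0$ and $\lambda^2\cdot(\text{local sample size})\to\infty$ on the regularization parameter. The older \emph{pointwise} approach of Bottou and Vapnik (1992) trains a machine on a window around the test point and evaluates it at the centre. Global SVMs with universal kernels are universally consistent, and so is the majority vote on a window (Stone, 1977). One would therefore expect the same conditions to suffice for the pointwise approach.

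We show that they do not, and we find the missing condition. It is necessary and sufficient, and it holds only when the regularization is so strong that the local SVMs are asymptotically constant on their windows. Without it the failure is complete: a distribution with Bayes risk zero can have error probability arbitrarily close to one at infinitely many sample sizes. The reason is that an SVM controls its average loss over the window, while it is used at a single point. We construct distributions for which every local SVM gives up a small part of its window, and this part always contains the centre.

Section~\ref{sec:svm} fixes the notation, and Section~\ref{sec:local} reviews earlier work and defines the methods. The results are stated in Section~\ref{sec:results} and summarized in Section~\ref{sec:summary}. All proofs are in the appendix.

\section{Prerequisites}

\subsection{Support vector machines and radial kernels}\label{sec:svm}

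Let $\X=[0,1]^d$ and $\Y=\{-1,1\}$. We write $\mathcal M_1$ for the set of Borel probability measures on $\X\times\Y$, $\|\cdot\|_{\rm TV}$ for the total variation norm and $B(x,r)$ for the closed Euclidean ball. For $P\in\mathcal M_1$, the classification risk of a measurable $f:\X\to\R$ is $\Risk_P(f):=P(\sign f(X)\ne Y)$, where $\sign0:=1$. Its infimum is the Bayes risk $\Risk_P^*$. A learning method produces a function $f_n$ from i.i.d.\ observations $(X_1,Y_1),\dots,(X_n,Y_n)$. It is \emph{universally consistent} if $\E\,\Risk_P(f_n)\to\Risk^*_P$ for every $P\in\mathcal M_1$ when the observations have distribution $P$.

We use the kernels
\[
K_\gamma(x,x'):=\psi\bigl(|x-x'|^2/\gamma^2\bigr),\qquad \psi(t):=\int e^{-\tau t}\,d\varrho(\tau),
\]
where $\gamma>0$ is the bandwidth and $\varrho$ is a probability measure on $[0,\infty)$ not concentrated at $0$. By Schoenberg (1938), these are exactly the continuous, normalized, non-constant radial kernels which are positive semi-definite in every dimension. Let $H$ be the reproducing kernel Hilbert space of $K_\gamma$ on $\R^d$, let $\Phi(x):=K_\gamma(\cdot,x)$, and put $V:=1-\psi$. Then
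\[
\|\Phi(x)-\Phi(x')\|_H^2=2V\bigl(|x-x'|^2/\gamma^2\bigr).
\]
The function $V$ is concave with $V(0)=0$, and it is smooth on $(0,\infty)$ with $V'>0$. We assume throughout:
\begin{itemize}
\item[\textbf{(K)}] $\liminf_{t\downarrow0}\,tV'(t)/V(t)>0$.
\end{itemize}
This holds whenever $V$ varies regularly at $0$ with a positive index. In particular it holds for the Gaussian kernel $\psi(t)=e^{-t}$, the Laplace kernel $\psi(t)=e^{-\sqrt t}$, and all Mat\'ern, powered exponential and rational quadratic kernels. We call the kernel \emph{smooth} if $V'(0+)<\infty$. The Gaussian kernel is smooth and the Laplace kernel is not.

Let $L(y,t):=\max\{0,1-yt\}$ be the hinge loss. The SVM of a distribution $Q$ with regularization parameter $\lambda>0$ is the unique minimizer $f_Q\in H$ of
\[
\int L(y,f(x))\,dQ(x,y)+\lambda\|f\|_H^2 .
\]
Comparison with $f=0$ gives $\lambda\|f_Q\|_H^2\le1$. The following stability result is standard, see Steinwart and Christmann (2008, Corollary~5.10) or Christmann, Van Messem, and Steinwart (2009, Theorem~7).

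\begin{prp}\label{prp:stab}
For every $Q$ there is a measurable $h$ with $|h|\le1$ such that, for all distributions $Q'$, $\|f_Q-f_{Q'}\|_\infty\le\lambda^{-1}\|\E_Q[h\Phi]-\E_{Q'}[h\Phi]\|_H$. In particular, if $D_N$ is the empirical distribution of $N$ independent observations from $Q$, then
\[
\|f_Q-f_{Q'}\|_\infty\le\frac{\|Q-Q'\|_{\rm TV}}{\lambda},\qquad
\E\|f_Q-f_{D_N}\|_\infty\le\frac1{\lambda\sqrt N}.
\]
\end{prp}

\subsection{Localized approaches}\label{sec:local}

Pointwise localization goes back to Bottou and Vapnik (1992) and Vapnik and Bottou (1993). Zhang, Berg, Maire, and Malik (2006) and Blanzieri and Melgani (2008) train an SVM on the $k$ nearest neighbours of the test point, and Segata and Blanzieri (2010) develop fast variants with local model selection.

The closest theoretical work is Hable (2013). He proves universal consistency of a version of SVM-KNN whose regularization parameter depends on the data and grows with the distances of the neighbours. Our results show that some safeguard of this kind is indispensable. Zakai and Ritov (2009) show that every consistent method is localizable in a suitably smoothed sense, which does not decide consistency for prescribed windows. Ganti and Gray (2013) prove pointwise consistency of local linear SVMs, and Allison, Maciazek, and Stephenson (2026) prove consistency of nearest neighbour Gaussian process regression, in both cases under regularity assumptions on the distribution.

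For the regional approach, Meister and Steinwart (2016) derive learning rates, and K\"ohler (2024) extends the consistency theorem of Dumpert (2017) to regions which change with $n$. K\"ohler needs a uniform bound on the number of regions containing a point and notes that nearest neighbour windows may violate it.

On the negative side, unregularized local polynomial least squares estimates are known to need trimming or truncation, see Stone (1977) and Gy\"orfi, Kohler, Krzy\.zak, and Walk (2002, Chapter~10). The failure found here occurs for a regularized classifier and persists at the population level. Our constructions share with Long and Servedio (2010) the idea that a small mass with a large leverage can steer the minimizer of a convex loss.

We now define the methods. Let $k_n$, $r_n$, $\lambda_n$ and $\gamma_n$ be positive sequences linked by $k_n=nr_n^d$. For $x\in\X$, let $g_x$ be the SVM with parameter $\lambda_n$ of the empirical distribution of the observations in the \emph{window} of $x$, and put $g_x:=0$ if the window is empty. The \emph{pointwise localized SVM} is
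\[
f_n(x):=g_x(x).
\]
We consider three versions.
\begin{itemize}
\item[\textbf{(L1)}] The window consists of the observations in $B(x,r_n)$. The bandwidth is $\gamma_n$.
\item[\textbf{(L2)}] The window consists of the $k_n$ nearest neighbours of $x$. The bandwidth is $\gamma_n$.
\item[\textbf{(L3)}] The window is as in \textbf{(L2)}. The bandwidth is a fixed positive multiple of its radius.
\end{itemize}
The radius $R_n(x)$ of the window is $r_n$ in \textbf{(L1)} and the distance to the $k_n$-th neighbour otherwise. If it is zero, $g_x(x)$ does not depend on the bandwidth. In \textbf{(L2)} and \textbf{(L3)}, $k_n$ is an integer, and distance ties are broken by an auxiliary uniform coordinate as in Devroye et al.\ (1996, Section~11.2). The parameters are subject to
\begin{itemize}
\item[\textbf{(P1)}] $k_n/n\to0$, $\lambda_n\to0$ and $\lambda_n^2k_n\to\infty$,
\item[\textbf{(P2)}] $r_n=O(\gamma_n)$.
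\end{itemize}
Condition \textbf{(P1)} combines the usual condition for nearest neighbours with the condition of Dumpert (2017). Condition \textbf{(P2)} holds, for instance, for every fixed bandwidth.

\section{Results}\label{sec:results}

\subsection{Consistency and robustness}

The main result characterizes universal consistency and describes what happens on either side of the threshold.

\begin{thm}\label{thm:main}
Let $f_n$ be given by \textup{\textbf{(L1)}} or \textup{\textbf{(L2)}}, and assume \textup{\textbf{(K)}}, \textup{\textbf{(P1)}} and \textup{\textbf{(P2)}}. Suppose that $d\ge10$, or that $d\ge3$, the kernel is smooth and $r_n=o(\gamma_n)$. Then the following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The method is universally consistent.
\item Whenever $P_n,P\in\mathcal M_1$ satisfy $\|P_n-P\|_{\rm TV}\to0$ and $f_n$ is trained on $n$ observations from $P_n$, we have $\E\,\Risk_P(f_n)\to\Risk_P^*$.
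\item $V(r_n^2/\gamma_n^2)=O(\lambda_n)$.
\end{enumerate}
If \textup{(c)} holds, then for every $P$ and an independent test point $X$,
\begin{equation}\label{eq:flat}
\sup_{x\in B(X,R_n(X))}|g_X(x)-g_X(X)|\longrightarrow0\quad\text{in probability}.
\end{equation}
If \textup{(c)} fails, then there is a distribution $P$ with
\begin{equation}\label{eq:fail}
\Risk_P^*=0\qquad\text{and}\qquad\limsup_{n\to\infty}\E\,\Risk_P(f_n)=1 .
\end{equation}
In fact, \eqref{eq:fail} then holds on a dense $G_\delta$ subset of $\mathcal M_1$ in the weak topology.
\end{thm}

\begin{bem}
\begin{enumerate}[label=(\roman*)]
\item By \eqref{eq:flat}, a universally consistent version asymptotically fits a constant on each window, as the majority vote does.
\item Statement (b) is a robustness property. Maxbias bounds of the form $\varepsilon/\lambda$, such as the one of Dumpert (2017), are informative only for contamination levels $\varepsilon=O(\lambda_n)$. In (b) the contamination may vanish arbitrarily slowly.
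\item The proof that (c) implies (b) and \eqref{eq:flat} works in every dimension and does not use \textbf{(K)}. For $k_n\to\infty$ and $k_n/n\to0$, it only needs a regularization parameter $\lambda$ which tends to zero in probability and keeps $V(R_n(X)^2/\gamma_n^2)/\lambda$ bounded in probability. If $r_n=o(\gamma_n)$, the local choice $\max\{\lambda_n,V(R_n(x)^2/\gamma_n^2)\}$ is therefore always safe. This is a safeguard in the spirit of Hable (2013).
\end{enumerate}
\end{bem}

\begin{bsp}
Fix the bandwidth and let $k_n=\lceil n^a\rceil$ and $\lambda_n=n^{-b}$ with $0<2b<a<1$, so that \textbf{(P1)} holds. SVM-KNN with the Gaussian kernel and $d\ge3$ is universally consistent if and only if $b\le2(1-a)/d$. With the Laplace kernel and $d\ge10$, it is universally consistent if and only if $b\le(1-a)/d$. Thus every such choice of $a$ and $b$ fails in all sufficiently high dimensions.
\end{bsp}

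\subsection{Local bandwidths and weights}

A main statistical motive for localization is to adapt the bandwidth to each part of the input space. For the pointwise approach, the most natural adaptation is never universally consistent.

\begin{thm}\label{thm:local}
Let $d\ge10$, let $f_n$ be given by \textup{\textbf{(L3)}}, and assume \textup{\textbf{(K)}} and \textup{\textbf{(P1)}}. Then \eqref{eq:fail} holds on a dense $G_\delta$ subset of $\mathcal M_1$.
\end{thm}

Version \textbf{(L1)} can be read as a regional method. The regions are the balls $B(z,r_n)$, $z\in\R^d$, and at the point $x$ all weight is put on $z=x$. If all regions containing $x$ get the same weight instead, we obtain
\[
\bar f_n(x):=\frac1{\operatorname{vol}B(x,r_n)}\int_{B(x,r_n)}g_z(x)\,dz .
\]
The convexity argument used by Dumpert (2017) and K\"ohler (2024) applies to this predictor.

\begin{prp}\label{prp:avg}
Let $d\ge1$, assume \textup{\textbf{(P1)}}, and let $r_n=o(\gamma_n)$. Then $\bar f_n$ is universally consistent.
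\end{prp}

Hence the freedom to choose the weights is lost once the overlap is unbounded. With the same regions and the same local SVMs, one choice of weights attains the Bayes risk and another leads to \eqref{eq:fail}.

\section{Summary}\label{sec:summary}

The two ways of localizing an SVM behave differently. Regional localization preserves universal consistency under the usual conditions. Pointwise localization preserves it exactly when $V(r_n^2/\gamma_n^2)=O(\lambda_n)$, and then it is robust but asymptotically fits local constants.

The negative results concern the hinge loss without an offset, and we do not claim that the dimension bounds are optimal. It remains open whether the failure can occur when the marginal distribution of $X$ has a Lebesgue density.

\appendix
\section{Proofs}

We first prove the positive statements. We then reduce the negative statements to the existence of certain local configurations, which are constructed in the last two subsections.

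\subsection{The positive statements}

The following facts are classical, see Stone (1977). We need them uniformly in the distribution.

\begin{lem}\label{lem:windows}
Consider \textup{\textbf{(L1)}} or \textup{\textbf{(L2)}} and i.i.d.\ inputs $X,X_1,\dots,X_n$. Let $N$ and $R$ be the size and the radius of the window of $X$, and let $\avg$ denote the average over this window (zero if it is empty). There is a constant $C_d$ such that, for all measurable $\varphi\ge0$ and all $t\ge1$,
\[
\E\avg\varphi(X_i)\le C_d\,\E\varphi(X),\qquad \Pr(R>tr_n)\le C_dt^{-d},\qquad \Pr(N<t)\le C_dt/k_n .
\]
\end{lem}

\begin{proof}
Give each of the $n+1$ exchangeable points its window $W_j$ among the other points. The first claim follows if $\sum_{j:\,i\in W_j}1/|W_j|\le C_d$ for each $i$. For \textbf{(L2)} this is Stone's lemma: a point is among the $k$ nearest neighbours of at most $C_dk$ others. For \textbf{(L1)}, split the ball of radius $r_n$ around the $i$-th point into $C_d$ sets of diameter at most $r_n$. If such a set contains $m$ points other than the $i$-th, each of them has $|W_j|\ge m$, so the set contributes at most $1$.

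For $\rho\le\sqrt d$, split $\X$ into at most $C_d\rho^{-d}$ cells of diameter at most $\rho$. A point with fewer than $m$ other points within distance $\rho$ lies in a cell with fewer than $m+1$ points. So there are at most $C_d(m+1)\rho^{-d}$ such points. Take $(m,\rho)=(k_n,tr_n)$ for \textbf{(L2)} and $(m,\rho)=(t,r_n)$ for \textbf{(L1)}. The remaining cases are trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: \textup{(c)} implies \textup{(b)}, \textup{(a)} and \eqref{eq:flat}]
Statement (a) is the case $P_n=P$ of (b). To prove (b), we may draw the test point $X$ from $P_n$ as well, since this changes probabilities by $o(1)$. Write $g:=g_X$, $\lambda:=\lambda_n$ and $V_R:=V(R^2/\gamma_n^2)$. By Lemma~\ref{lem:windows}, the concavity of $V$ and (c), we have $N\to\infty$ and $R\to0$ in probability, and $V_R/\lambda=O_P(1)$.

Let $\eta(x)$ and $\eta_n(x)$ be the conditional probabilities of $Y=1$ under $P$ and $P_n$. Then
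\[
\int|\eta_n-\eta|\,dP_n=\int\sign(\eta_n-\eta)\,(\mathbf 1_{\{y=1\}}-\eta)\,d(P_n-P)\longrightarrow0 .
\]
For every continuous $\chi:\X\to[0,1]$,
\[
D:=\avg|\eta_n(X_i)-\eta(X)|\le\avg|\eta_n-\chi|(X_i)+\avg|\chi(X_i)-\chi(X)|+|\chi-\eta|(X).
\]
Since $\chi$ can be chosen close to $\eta$ in $L^1(P)$, Lemma~\ref{lem:windows} gives $D=o_P(1)$.

From now on we abbreviate $\eta:=\eta(X)$. Let $\xi(\pm1)\in[-1,1]$ depend on $X$, put $\xi^\circ:=\eta\xi(1)+(1-\eta)\xi(-1)$, and let $u_i$ be Hilbert space elements of norm at most $1$ which depend only on the inputs. Then
\begin{equation}\label{eq:lln}
\bigl\|\avg\bigl[(\xi(Y_i)-\xi^\circ)u_i\bigr]\bigr\|=o_P(1),
\end{equation}
because, given the inputs and the window, this average has a mean of norm at most $2D$ and a variance of at most $1/N$.

Let $\Omega$ be the supremum in \eqref{eq:flat}. Since $\lambda\|g\|_H^2\le1$,
\begin{equation}\label{eq:osc}
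\Omega^2\le2\,(V_R/\lambda)\,\lambda\|g\|_H^2=O_P(1).
\end{equation}
The function $g$ is a nonnegative combination of those $Y_i\Phi(X_i)$ for which $Y_ig(X_i)\le1$, and the kernel is positive. So $g$ cannot exceed $1$ at all points of the window, nor be below $-1$ at all of them. Hence $|g(X)|\le1+\Omega=O_P(1)$.

By symmetry it suffices to work on the event $\eta\ge1/2$. Comparison with $\Phi(X)$ and \eqref{eq:lln} give
\begin{equation}\label{eq:upper}
\avg L(Y_i,g(X_i))+\lambda\|g\|_H^2\le\avg(1-Y_i)+V_R+\lambda=2(1-\eta)+o_P(1).
\end{equation}
Put $\alpha(-1):=1$, $\alpha(1):=(1-\eta)/\eta$ and $\xi(y):=y\alpha(y)$. Then $\alpha^\circ=2(1-\eta)$, $\xi^\circ=0$ and $L(y,t)\ge\alpha(y)-\xi(y)t$. By \eqref{eq:lln},
\begin{align*}
\avg L(Y_i,g(X_i))&\ge\avg\alpha(Y_i)-g(X)\avg\xi(Y_i)-\bigl\langle g,\avg\bigl[\xi(Y_i)(\Phi(X_i)-\Phi(X))\bigr]\bigr\rangle_H\\
&\ge2(1-\eta)-o_P(1)-\sqrt{2V_R/\lambda}\;o_P(1).
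\end{align*}
Together with \eqref{eq:upper} this shows $\lambda\|g\|_H^2=o_P(1)$, and \eqref{eq:osc} yields $\Omega=o_P(1)$. This proves \eqref{eq:flat}.

Finally, $L(y,t)\ge1-yt$ gives $\avg L(Y_i,g(X_i))\ge1-(2\eta-1)g(X)-o_P(1)$. With \eqref{eq:upper} we get $(2\eta-1)(1-g(X))\le o_P(1)$. Hence $|2\eta-1|\,\mathbf 1_{\{(2\eta-1)g(X)\le0\}}\to0$ in probability. The expectation of this variable bounds the expected excess risk up to $o(1)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:avg}]
Let $v_n$ be the volume of a ball of radius $r_n$, let $p_z:=P(B(z,r_n)\times\Y)$, and let $P_z$ be $P$ conditioned on this set. Then $\int p_z\,dz=v_n$, and the Cauchy--Schwarz inequality gives $\int\sqrt{p_z}\,dz\le C\sqrt{v_n}$. By convexity and Fubini's theorem,
\[
\int L(y,\bar f_n(x))\,dP\le\frac1{v_n}\int p_z\int L(y,g_z(x))\,dP_z\,dz .
\]
The size $N_z$ of the window is binomial, so $\E(N_z+1)^{-1}\le(np_z)^{-1}$. For $\lambda_n\le1$, Proposition~\ref{prp:stab} therefore gives $\E\|g_z-f_{P_z}\|_\infty\le\sqrt2/(\lambda_n\sqrt{np_z})$.

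Let $\chi:\R^d\to[-1,1]$ be continuous. Comparing $f_{P_z}$ with $\chi(z)\Phi(z)$ shows that $\int L(y,f_{P_z}(x))\,dP_z\le\int L(y,\chi(x))\,dP_z+o(1)$, uniformly in $z$. Hence
\[
\E\int L(y,\bar f_n(x))\,dP\le\int L(y,\chi(x))\,dP+o(1)+\frac{C}{\lambda_n\sqrt{k_n}} .
\]
The hinge risk of $\chi$ can be made arbitrarily close to the minimal one. The claim follows because the excess hinge risk bounds the excess classification risk (Zhang, 2004).
\end{proof}

\subsection{From local configurations to a bad distribution}

\begin{dfn}
Let $\delta\in(0,1/10)$ and $\sigma,\lambda>0$. A \emph{$(\delta,\sigma,\lambda)$-trap} consists of a finite measure $\Gamma$ on $\R^d\times\Y$, a Borel set $T\subset\R^d$ of \emph{targets} and a radius $R_0>0$ with the following properties.
\begin{itemize}
\item[\textbf{(T1)}] $\Gamma$ is concentrated on $B(0,2R_0)\times\Y$, its total mass is at most $1+\delta$, and $\Gamma(T\times\{1\})\ge1-3\delta$.
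\item[\textbf{(T2)}] The function $m(R):=\Gamma(B(x,R)\times\Y)$ is the same for all $x\in T$. It satisfies $m(R_0)=1$ and attains every value in $[1-\lambda,1+\lambda]$.
\item[\textbf{(T3)}] For $x\in T$, let $\Gamma_x$ be the restriction of $\Gamma$ to $B(x,R_0)\times\Y$. The SVM of $\Gamma_x$ with parameter $\lambda$ and bandwidth $R_0/\sqrt\sigma$ is at most $-1/4$ at $x$.
\end{itemize}
The trap is \emph{$c_1$-stable} if \textbf{(T3)} also holds with the bandwidth $R/\sqrt\sigma$ whenever $|m(R)-1|\le c_1\lambda$.
\end{dfn}

These properties are invariant under dilations.

\begin{lem}\label{lem:traps}
Let $\delta\in(0,1/10)$, let $(\sigma_n)$ be bounded, and let $V(\sigma_n)/\lambda_n\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d\ge10$, then $(\delta,\sigma_n,\lambda_n)$-traps exist for all large $n$. If $(\sigma_n)$ is constant, they can be chosen $c_1$-stable with $c_1>0$ independent of $n$.
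\item If $d\ge3$, the kernel is smooth and $\sigma_n\to0$, then $(\delta,\sigma_n,\lambda_n)$-traps exist for all large $n$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:main} and of Theorem~\ref{thm:local}]
For \textbf{(L1)} and \textbf{(L2)}, suppose that (c) fails, and let $n$ run through a subsequence along which $V(r_n^2/\gamma_n^2)/\lambda_n\to\infty$. We show that \eqref{eq:fail} holds on a dense $G_\delta$ set. This also proves that (a) implies (c).

\emph{Step 1: Baire's theorem.} The space $\mathcal M_1$ is compact and metrizable. Call $P$ \emph{simple} if it has finitely many atoms, located at distinct points of the open cube. Simple distributions are dense and have Bayes risk zero. The Bayes risk is the infimum of $\frac12\int(1-y\chi(x))\,dP$ over continuous $\chi:\X\to[-1,1]$, so it is upper semicontinuous. Hence $\{P:\Risk_P^*=0\}$ is a dense $G_\delta$ set.

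Let $E_n$ be the set of tuples of $n$ observations and a test pair $(x,y)$ for which $yf_n(x)<0$ and the window of $x$ is unambiguous. For \textbf{(L1)}, unambiguous means that no observation has distance exactly $r_n$ from $x$. Otherwise it means that the $k_n$-th smallest distance is positive and strictly smaller than the next one.

Near such a tuple, the index set of the window is constant and the Gram matrix of the $n+1$ inputs varies continuously. Use the columns of its square root as feature vectors. The SVM then minimizes a strongly convex function on $\R^{n+1}$ which depends continuously on the tuple, so $f_n(x)$ varies continuously. Hence $E_n$ is open, and by the portmanteau theorem
\[
O_j:=\bigcup_{n\ge j}\bigl\{P:P^{n+1}(E_n)>1-1/j\bigr\}
\]
is open. By Baire's theorem it suffices to show that every $O_j$ is dense.

\emph{Step 2: inserting traps.} Fix a simple $P$. Let $\delta<1/(10j)$ be so small that the balls of radius $2\delta$ around the atoms are disjoint and contained in $\X$. For large $n$ we define $P'$ by replacing each atom by translated and dilated copies of a trap. If the atom has label $-1$, all labels of its copies are reversed.

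For \textbf{(L1)}, take $\sigma_n:=r_n^2/\gamma_n^2$. Replace each atom by one copy with $R_0=r_n$, centred at the atom and normalized to the mass of the atom.

For \textbf{(L2)} and \textbf{(L3)}, use copies with $R_0=\epsilon r_n$ and measure $(k_n/n)\Gamma$. Take as many copies as the mass of the atom allows, and leave the remainder, which is less than $2k_n/n$, at the atom. At most $n/k_n=r_n^{-d}$ copies are needed. Hence, for a small constant $\epsilon=\epsilon(\delta,d)\le1$, their centres can be placed within distance $\delta$ of the atom and at distance at least $10R_0$ from each other and from the atom. For \textbf{(L2)} take $\sigma_n:=\epsilon^2r_n^2/\gamma_n^2$, so that $V(\sigma_n)\ge\epsilon^2V(r_n^2/\gamma_n^2)$ by concavity. For \textbf{(L3)} take the constant $\sigma_n=\sigma$ for which the bandwidth is $R_n(x)/\sqrt\sigma$, and use stable traps.

In all cases the traps exist by Lemma~\ref{lem:traps}. There is a coupling of $P$ and $P'$ which moves the input by at most $2\delta$ and changes the label with probability at most $4\delta$. Moreover, the copies of $T\times\{1\}$ have $P'$-mass at least $1-4\delta-o(1)$.

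\emph{Step 3: the prediction at a target.} Fix a target $x$, without loss of generality in a copy whose labels are not reversed, and draw the observations from $P'$. We claim that, with probability tending to one uniformly in $x$, the window is unambiguous and $f_n(x)<0$.

For \textbf{(L1)}, the window consists of independent observations from $\Gamma_x$, and their number is of order $n$ with probability tending to one. The boundary sphere is a null set by \textbf{(T2)}. Since $\lambda_n^2n\to\infty$, Proposition~\ref{prp:stab} and \textbf{(T3)} give $f_n(x)\le-1/4+o_P(1)$.

For \textbf{(L2)} and \textbf{(L3)}, write $k:=k_n$. The ball $B(x,4R_0)$ contains the whole copy and no other mass. So the distribution function of $|X_i-x|$ equals $(k/n)m(R)$ for $R\le4R_0$. Represent these distances as quantile transforms of independent uniform variables, and let $U$ be the $k$-th smallest of the uniform variables. Since $U$ has a beta distribution with parameters $k$ and $n-k+1$,
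\[
nU/k=1+O_P(k^{-1/2})=1+o_P(\lambda_n).
\]
On the event $|nU/k-1|<\lambda_n$, property \textbf{(T2)} shows that the radius $R$ of the window satisfies $m(R)=nU/k$ and that the window is unambiguous.

Given $U$, the bandwidth is fixed and the $k-1$ nearer observations form an i.i.d.\ sample from $P'$ conditioned on $B(x,R)\times\Y$. This distribution is within $O_P(k^{-1/2})$ of $\Gamma_x$ in total variation. Adding the $k$-th observation changes the empirical distribution by at most $2/k$. By Proposition~\ref{prp:stab}, $f_n(x)$ is within $O_P(1/(\lambda_n\sqrt k))=o_P(1)$ of the value at $x$ of the SVM of $\Gamma_x$ with the same bandwidth. For \textbf{(L2)} this value is at most $-1/4$ by \textbf{(T3)}. For \textbf{(L3)} the same holds with probability tending to one, by stability. This proves the claim.

It follows that $P'^{\,n+1}(E_n)\ge1-5\delta$ for large $n$, so $P'\in O_j$. Since $\delta$ can be arbitrarily small, $O_j$ is dense.
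\end{proof}

\subsection{Traps for general kernels}

Two oppositely labelled spheres at distance $2h$ act as a lever. They force the SVM to take values of order $1/h$, even if the kernel is rough. Half of a third sphere lies in the window and tilts the SVM. The targets form a fourth sphere, placed so that the SVM is negative on it only near the centre of the window.

\begin{proof}[Proof of Lemma~\ref{lem:traps}\,\textup{(i)}]
It suffices to treat $d=10$. We drop the index $n$ and put $R_0^2:=30$, $s:=\sigma/30$ and $v:=V(s)$. The kernel is then $\psi(s|x-x'|^2)$, and $v/\lambda\to\infty$. By \textbf{(K)} and concavity, $cV(t)\le tV'(t)\le V(t)$ on bounded intervals. Therefore
\begin{equation}\label{eq:V}
\begin{gathered}
V(st)\le100v\quad(0\le t\le100),\qquad V(st)\le t^cv\quad(0\le t\le1),\\
cv\le sV'(st)\le v\quad(1\le t\le100).
\end{gathered}
\end{equation}
In Steps 1 and 2, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\psi$ and $\sup_n\sigma_n$. Afterwards they may also depend on $\delta$. With constants $\varepsilon,\kappa\in(0,1]$ to be fixed in Step~2, put
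\[
h:=\sqrt{\lambda/(\kappa v)}\longrightarrow0,\qquad p:=2\varepsilon\kappa h,\qquad\text{so that}\qquad \frac p{2\lambda}=\frac{\varepsilon}{vh}.
\]
All statements below are for large $n$.

\emph{Step 1: the configuration.} Write points as $(z,w,u)\in\R^6\times\R^3\times\R$, and let $\omega$ range over the unit sphere $S^5\subset\R^6$. For $u\in[-1,1]$ put $b_u:=\sqrt{5-(1-u)^2}\in[1,\sqrt5]$. The measure $\Gamma$ is uniform on each of the following four spheres.
\[
\begin{array}{lcc}
\text{sphere}&\text{label}&\text{mass}\\\hline
S_\pm:=\{(0,w,\pm h):|w|=1\}&\pm1&\delta\text{ each}\\
G:=\{(5\omega,0,1)\}&-1&2p\\
T_u:=\{x_\omega:=(b_u\omega,0,u)\}&+1&1-2\delta-p
\end{array}
\]
The set of targets is $T:=T_u$, where the height $u$ will be chosen in Step~3. All squared distances in the configuration are at most $100$, and \textbf{(T1)} holds.

Fix $\omega_0\in S^5$ and put $x_0:=x_{\omega_0}$. The squared distance from $x_0$ to a point of $T_u\cup S_+\cup S_-$ is at most $20$. The squared distance to $(5\omega,0,1)$ is $30-10b_u\ip{\omega_0}\omega$. Thus $B(x_0,R_0)$ contains $T_u$, $S_+$, $S_-$ and exactly the hemisphere $G_0$ of $G$ on which $\ip{\omega_0}\omega\ge0$. In particular $m(R_0)=1$. Moreover,
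\begin{equation}\label{eq:m}
m'(R)\ge cp\qquad\text{for }25\le R^2\le35 .
\end{equation}
Since $v\le1$, we have $p/\lambda\to\infty$, and \textbf{(T2)} follows.

\emph{Step 2: an explicit candidate.} Let $\mu_+$, $\mu_-$ and $\mu_G$ be the averages of $\Phi$ over $S_+$, $S_-$ and $G_0$. Put
\[
\mu:=\frac{\mu_++\mu_-}2,\qquad\nu:=\frac{\mu_+-\mu_-}2,\qquad
\beta:=\frac{\ip{\mu_G}\mu_H}{\|\mu\|_H^2},\qquad\zeta:=\mu_G-\beta\mu .
\]
Then $\nu\perp\mu$ by symmetry, and $\zeta\perp\mu$. On the configuration the kernel equals $1-O(v)$ and is at least $\psi(100s)\ge c$. Hence $|\beta-1|\le Cv$, and $|\zeta|\le Cv$ on $G$ and on every $T_u$.

The squared distance of two independent uniform points of the unit sphere in $\R^3$ is uniform on $[0,4]$. With \eqref{eq:V} this gives
\begin{equation}\label{eq:nunorm}
\|\nu\|_H^2=\frac18\int_0^4\bigl[V(s(t+4h^2))-V(st)\bigr]dt=\frac18\int_0^{4h^2}\bigl[V(s(4+t))-V(st)\bigr]dt\asymp vh^2 .
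\end{equation}
For $|z|\le5$ and $|u|\le1$ we have
\begin{equation}\label{eq:nuval}
\nu(z,0,u)=\frac12\int_{|z|^2+1+(u-h)^2}^{|z|^2+1+(u+h)^2}sV'(st)\,dt ,
\end{equation}
which has the sign of $u$ and modulus $\asymp|u|vh$. In particular $\ip{\mu_G}\nu_H\asymp vh$. Define
\begin{equation}\label{eq:F}
F:=a\nu-\frac p{2\lambda}\,\zeta,\qquad a:=\frac{1+\frac p{2\lambda}\ip{\mu_G}\nu_H}{\|\nu\|_H^2}\asymp\frac1{vh^2}.
\end{equation}
Then $\ip F\mu_H=0$ and $\ip F\nu_H=1$, so $\ip F{\mu_\pm}_H=\pm1$. Since $F$ is invariant under rotations of $w$,
\[
F=\pm1\quad\text{on }S_\pm .
\]
Furthermore, $F\ge(c-C\varepsilon)/h$ on $G\cup T_1$, and $F\le-(c-C\varepsilon)/h$ on $T_{-1}$. Fix $\varepsilon$ so that $c-C\varepsilon>0$. Since $\lambda a\asymp\kappa$, we can then fix $\kappa$ so that $\lambda a\le\delta/4$. By \eqref{eq:F},
\begin{equation}\label{eq:kkt}
2\lambda F=q_+\mu_+-q_-\mu_--p\mu_G,\qquad q_\pm:=\lambda a\pm p\beta/2\in[c\kappa,\delta/2].
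\end{equation}

\emph{Step 3: the candidate on the targets.} The function $F$ does not depend on the height $u$ of the targets. By the intermediate value theorem there is a $u\in(-1,1)$ with $F(x_0)=-1$. The construction commutes with rotations of $z$, so the same $u$ works for all $\omega_0$.

The functions $\nu$ and $\mu$ are constant on $T$. Put $\phi(t):=\psi(s(30-10b_ut))$, so that $\phi'\ge cv$ on $[-1,1]$. Let $A(\omega):=\{\omega'\in S^5:\ip\omega{\omega'}\ge0\}$, and let $d\omega'$ be the uniform distribution on $S^5$. Then
\[
F(x_\omega)-F(x_0)=\frac{2\varepsilon}{vh}\int_{A(\omega_0)}\bigl[\phi(\ip{\omega_0}{\omega'})-\phi(\ip\omega{\omega'})\bigr]d\omega'.
\]
The reflection which exchanges $\omega$ and $\omega_0$ preserves $A(\omega_0)\cap A(\omega)$. It changes the sign of the integrand and also the sign of $\ip{\omega_0-\omega}{\omega'}$, so both integrate to zero over this set. On $A(\omega_0)\setminus A(\omega)$ we have $\ip{\omega_0}{\omega'}>\ip\omega{\omega'}$, so the integrand is at least $cv\ip{\omega_0-\omega}{\omega'}$. Since $\int_{A(\omega_0)}\omega'\,d\omega'$ is a positive multiple of $\omega_0$, we obtain
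\begin{equation}\label{eq:cap}
F(x_\omega)\ge-1+c\,|\omega-\omega_0|^2/h .
\end{equation}
Thus the hinge loss of $F$ on $T$ is at most $2$ and vanishes outside a cap of radius $C\sqrt h$. On $S^5$, such a cap has measure at most $Ch^{5/2}$.

\emph{Step 4: the SVM is close to the candidate.} Let $J$ be the regularized risk of $\Gamma_{x_0}$, and let $J_0$ be $J$ without the loss on $T$. Write the SVM as $F+\Delta$. For $0\le q\le\delta/2$ we have $\delta\max\{0,t\}\ge qt+q|t|$. Hence
\begin{align*}
\delta L(\pm1,F+\Delta)&\ge\delta L(\pm1,F)\mp q_\pm\Delta+q_\pm|\Delta|&&\text{on }S_\pm,\\
L(-1,F+\Delta)&\ge L(-1,F)+\Delta&&\text{on }G_0,
\end{align*}
where the second line uses $F\ge0$ on $G$. We integrate these inequalities and add the regularization term. The terms linear in $\Delta$ cancel by \eqref{eq:kkt}, and we get
\[
J_0(F+\Delta)-J_0(F)\ge\lambda\|\Delta\|_H^2+q_+\min_{S_+}|\Delta| .
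\]
On the other hand, Step~3 gives
\[
J_0(F+\Delta)\le J(F+\Delta)\le J(F)\le J_0(F)+Ch^{5/2}.
\]
Using $v/\lambda=1/(\kappa h^2)$, we conclude that
\[
|\Delta(x_0)|\le\min_{S_+}|\Delta|+\sqrt{200v}\,\|\Delta\|_H\le Ch^{5/2}+C\sqrt{h^{5/2}v/\lambda}\le Ch^{1/4}.
\]
So the SVM equals $-1+o(1)$ at $x_0$, which proves \textbf{(T3)}.

\emph{Step 5: stability.} Let $\sigma$ be constant. Then $v$ is constant and $p\asymp h\asymp\sqrt\lambda$. If $c_1\le1$ and $|m(R)-1|\le c_1\lambda$, then $|R-R_0|\le Cc_1h$ by \eqref{eq:m}. The bandwidth $R/\sqrt\sigma$ therefore corresponds to a value $s'$ with $|s'-s|\le Cc_1h$.

Keep $\Gamma$ fixed, and define $F$ by \eqref{eq:F} for the new kernel. The quantities $\beta$, $\|\nu\|_H^2/h^2$, $\nu(x)/h$ and $\zeta(x)$, for $x\in T\cup G$, are locally Lipschitz functions of $s$, uniformly in $h$ and $x$. This follows from \eqref{eq:nunorm}, \eqref{eq:nuval} and the bound $\partial_sV(st)\le1/s$. So $F$ changes by at most $Cc_1$ on $T\cup G$, and $q_\pm$ change by $O(h)$. Choose $c_1$ with $Cc_1\le1/4$.

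Then $F(x_0)\le-3/4$, and \eqref{eq:cap} holds with $-5/4$ in place of $-1$. The identity in \eqref{eq:kkt} and the equations $F=\pm1$ on $S_\pm$ hold by construction. Step~4 therefore applies again and shows that the SVM is at most $-3/4+o(1)$ at $x_0$.
\end{proof}

\subsection{Traps for smooth kernels}

On a small window, a smooth kernel can afford only nearly affine functions. This is a simple case of the flat limit studied by Driscoll and Fornberg (2002). We place every target on a segment between two negatively labelled points of its window.

\begin{proof}[Proof of Lemma~\ref{lem:traps}\,\textup{(ii)}]
It suffices to treat $d=3$. We drop the index $n$. Since $V(\sigma)\le V'(0+)\sigma$, we have $\lambda/\sigma\to0$. Put $\theta:=\delta/50$ and $\ell:=\sqrt{M\lambda/\sigma}\to0$, where $M$ is a large constant to be fixed below.

Let $z_\varphi:=(\cos\varphi,\sin\varphi,1)$, with $\varphi$ uniform on $(-\pi,\pi]$. The measure $\Gamma$ has three parts.
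\[
\begin{array}{lcc}
\text{set}&\text{label}&\text{mass}\\\hline
\{0\}&-1&\delta\\
\{z_\varphi\}&-1&\delta\\
T:=\{\ell z_\varphi\}&+1&1-\delta-\delta\theta/\pi
\end{array}
\]
Put $R_0:=|\ell z_0-z_\theta|$, so that $R_0\to\sqrt2$. By rotational symmetry it suffices to consider the target $\ell z_0$. The ball $B(\ell z_0,R_0)$ contains $T$, the origin and exactly the points $z_\varphi$ with $|\varphi|\le\theta$. Hence \textbf{(T1)} and \textbf{(T2)} hold for large $n$.

Put $s:=\sigma/R_0^2\to0$. The spectral measure of a smooth kernel has a finite second moment, so the feature map is Fr\'echet differentiable. Thus, uniformly in $|x|\le2$,
\[
\Bigl\|\Phi(x)-\Phi(0)-\sqrt s\sum_{i=1}^3x_i\Phi_i\Bigr\|_H=\sqrt s\,|x|\,o(1),
\]
where $\Phi(0),\Phi_1,\Phi_2,\Phi_3$ are orthogonal and $\|\Phi_i\|_H^2=2V'(0+)$. For $f\in H$ with $\lambda\|f\|_H^2\le1$, define $a\in\R^3$ by $a_i:=\ell\sqrt s\,\ip f{\Phi_i}_H$. Since $\ell^2s/\lambda\to M/2$, we have $|a|\le C\sqrt M$ and, uniformly in $f$ and $\varphi$,
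\begin{equation}\label{eq:affine}
f(\ell z_\varphi)=f(0)+\ip a{z_\varphi}+o(1),\qquad f(z_\varphi)=f(0)+\frac{\ip a{z_\varphi}+o(1)}\ell .
\end{equation}
Conversely, any prescribed values of $f(0)$ and $a$ are attained by an $f$ with $\lambda\|f\|_H^2\le\lambda f(0)^2+C|a|^2/M$.

Prescribe $f(0)=-1$ and $\ip a{z_\varphi}=2(\cos2\theta-\cos\varphi)/\theta^2$, and fix $M$ so that the regularization term is at most $\delta/10$. The number $\ip a{z_\varphi}$ is at least $-4$ for all $\varphi$, at least $2$ for $|\varphi|\ge3\theta$, and at most $-2$ for $|\varphi|\le\theta$. By \eqref{eq:affine}, this $f$ has no loss on the negatively labelled points of the window, and its loss on $T$ integrates to at most $18\theta/\pi+o(1)$. Hence the minimal regularized risk is at most $\delta/4$ for large $n$.

Now let $f$ be the SVM. Its loss at the origin shows that $f(0)\le-3/4$. Its loss on $T$ and \eqref{eq:affine} show that $f(0)$ is bounded below uniformly in $n$. Suppose that $f(\ell z_0)>-1/4$ for infinitely many $n$. Then $\ip a{z_0}\ge1/2-o(1)$. Since $|a|\le C\sqrt M$, we get $\ip a{z_\varphi}\ge1/4$ on an arc around $\varphi=0$ whose length does not depend on $n$. By \eqref{eq:affine}, $f(z_\varphi)\to\infty$ uniformly on this arc, so the risk of $f$ tends to infinity. This contradiction proves \textbf{(T3)}.
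\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}\small
\item Allison, R., Maciazek, T., \& Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.
\item Blanzieri, E., \& Melgani, F. (2008). Nearest neighbor classification of remote sensing images with the maximal margin principle. \emph{IEEE Transactions on Geoscience and Remote Sensing, 46}, 1804--1811.
\item Bottou, L., \& Vapnik, V. (1992). Local learning algorithms. \emph{Neural Computation, 4}, 888--900.
\item Christmann, A., Van Messem, A., \& Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Statistics and Its Interface, 2}, 311--327.
\item Devroye, L., Gy\"orfi, L., \& Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
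\item Driscoll, T. A., \& Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. \emph{Computers \& Mathematics with Applications, 43}, 413--422.
\item Dumpert, F. (2017). Universal consistency and robustness of localized support vector machines. arXiv:1703.06528.
\item Ganti, R., \& Gray, A. (2013). Local support vector machines: Formulation and analysis. arXiv:1309.3699.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A., \& Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hable, R. (2013). Universal consistency of localized versions of regularized kernel methods. \emph{Journal of Machine Learning Research, 14}, 153--186.
\item K\"ohler, H. (2024). $L_p$- and risk consistency of localized SVMs. \emph{Neurocomputing, 598}, 128060.
\item Long, P. M., \& Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. \emph{Machine Learning, 78}, 287--304.
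\item Meister, M., \& Steinwart, I. (2016). Optimal learning rates for localized SVMs. \emph{Journal of Machine Learning Research, 17}(194), 1--44.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Annals of Mathematics, 39}, 811--841.
\item Segata, N., \& Blanzieri, E. (2010). Fast and scalable local kernel machines. \emph{Journal of Machine Learning Research, 11}, 1883--1926.
\item Steinwart, I., \& Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics, 5}, 595--620.
\item Vapnik, V., \& Bottou, L. (1993). Local algorithms for pattern recognition and dependencies estimation. \emph{Neural Computation, 5}, 893--909.
\item Zakai, A., \& Ritov, Y. (2009). Consistency and localizability. \emph{Journal of Machine Learning Research, 10}, 827--856.
\item Zhang, H., Berg, A. C., Maire, M., \& Malik, J. (2006). SVM-KNN: Discriminative nearest neighbor classification for visual category recognition. In \emph{IEEE Conference on Computer Vision and Pattern Recognition} (pp.\ 2126--2136).
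\item Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics, 32}, 56--85.
\end{list}

\end{document}
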